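# Small Nonoverlapping Perceptron Networks Are NP-Hard to Find, Even with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hancock, Golea, and Marchand showed that nonoverlapping perceptron networks are PAC learnable from examples and membership queries. On $n$ boolean inputs their hypothesis needs at most $n$ hidden units. We show that this bound is nearly the best possible, even when the target is far smaller. Unless NP = RP, for any fixed $0<\gamma<1/2$, no polynomial time algorithm using examples and boolean membership queries learns targets with $n^\gamma$ hidden units by nonoverlapping networks, of any depth, with $n^{1-\gamma}$ hidden units. If 3SAT has no randomized subexponential time algorithm, the same holds for targets with polylogarithmically many hidden units. The hard instances use exponentially large weights and inverse polynomial error.

**Keywords:** Neural networks, PAC learning, nonoverlapping, membership queries, hardness of approximation

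## 1. Introduction

Fitting a small neural network to data is intractable even for very simple architectures (Blum and Rivest, 1988; Lin and Vitter, 1991). A notable positive result is due to Hancock, Golea, and Marchand (1994). They consider *nonoverlapping* networks, in which every input and every hidden unit feeds a single perceptron. From examples and membership queries, their algorithm finds in polynomial time both an architecture and weights that fit the sample.

The architecture found need not be the target's, and the only bound on its size is the linear bound that holds for all nonoverlapping networks. In this paper we ask whether a better algorithm could return a small network whenever the target is small.

There are reasons to expect so. Read-once formulas over AND, OR, NOT, and unweighted threshold gates have essentially unique representations (Heiman, Newman, and Wigderson, 1993), and these can be recovered with queries (Angluin, Hellerstein, and Karpinski, 1993; Bshouty, Hancock, Hellerstein, and Karpinski, 1994). Also, the usual hardness proofs for neural networks conceal a solution to a hard problem in the target function, where queries may expose it. Lower bounds that allow queries are known for DNF hypotheses (Feldman, 2009) and decision trees (Koch, Strassle, and Tan, 2023), and Lee (2026) proves that minimizing two-hidden-layer ReLU networks is NP-hard. These results concern representations that read variables many times. We know of no earlier hardness result, for any factor, on the number of units in a nonoverlapping network learned with queries.

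Our main result is that, unless NP = RP, a polynomial time learner cannot guarantee a nonoverlapping hypothesis with $n^{1-\gamma}$ hidden units for targets on $n$ boolean inputs with $n^\gamma$ hidden units.

The proof has two parts. One turns a monotone circuit $C$ into a function $f$ whose smallest nonoverlapping network has exactly $w(C)$ hidden units, where $w(C)$ is the least number of ones in an input that $C$ accepts. Every accepted input gives a network for the *same* function $f$, so queries reveal nothing about which input is best.

The other part shows that $w(C)$ is NP-hard to approximate within a nearly linear factor. The largest earlier NP-hardness factor that we know of is $2^{(\log N)^{1-o(1)}}$ for instances of size $N$, which holds already for formulas (Dinur and Safra, 2004). Polynomial factors were known under a conjecture on planted dense subgraphs (Charikar, Naamad, and Wirth, 2016). Our argument uses no probabilistically checkable proofs, but it borrows several ideas. Umans (1999) used dispersers to obtain polynomial gaps when the accepted set is monotone and the circuit need not be. Marx (2013) used a conjunction over a family of hash functions inside a monotone circuit. The two-wire encoding of bits is standard (Goldschlager, 1977), as is composing a circuit with itself (Alekhnovich and Razborov, 2008). What we add is a monotone breadth-first search for a witness.

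Sections 2 and 3 fix the terminology and the learning model. Section 4 proves the gap for circuits. Section 5 constructs the function $f$, and Section 6 determines how many hidden units it needs. Section 7 derives the main theorem, and Section 8 lists open problems.

## 2. Definitions

All input variables are boolean unless we say otherwise. A *perceptron* outputs 1 if $\sum_i w_ix_i\ge\theta$, and 0 otherwise. A *nonoverlapping perceptron network* (NPN) is a rooted tree whose internal nodes, or *units*, are perceptrons and whose leaves are distinct variables. A variable may feed any unit, including the root. The units other than the root are *hidden*. The *field* of a unit is the set of variables below it.

For a function $h$, a set $U$ of variables, and an assignment $x$, let $h_{U,x}$ be the function of $U$ obtained by fixing all other variables as in $x$. The following is a form of Lemma 4 of Hancock *et al.* (1994).

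LEMMA 1. *Let $W$ be the field of a unit of an NPN $h$, let $U\subseteq W$, and let $x$ and $x'$ agree on $W-U$. If $h_{U,x}$ and $h_{U,x'}$ are both non-constant, they are equal.*

**Proof:** Let the unit compute $g$. Once the variables outside $W$ are fixed, $h$ is a constant, $g$, or $\neg g$. The signs of the weights on the path from the unit to the root determine which of the last two can occur. The claim follows because $g_{U,x}=g_{U,x'}$. ■

A *monotone circuit* $C$ has inputs $y_1,\dots,y_N$, AND and OR gates, no constants, and one output gate. Each gate has two incoming wires, possibly from the same node. We write $w(C)$ for the least number of ones in a $y$ with $C(y)=1$.

The *position* $\mathrm{pos}(g)$ of a node $g$ is the largest $j$ such that $g$ is $y_j$ or is reachable from $y_j$. A wire from $g'$ to $g$ has *length* $\mathrm{pos}(g)-\mathrm{pos}(g')\ge0$. The *stretch* of $C$ is the total length of its wires. We write $[k]$ for $\{1,\dots,k\}$ and $|z|$ for the number of ones in $z$. Logarithms are base 2.

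## 3. The learning model

We use the PAC model with membership queries and keep track of the size of the hypothesis.

**Definition 1.** An algorithm *learns $k(n)$ hidden units by $k'(n)$ hidden units* if the following holds for every NPN $f$ on $n$ inputs with at most $k(n)$ hidden units, every distribution on $\{0,1\}^n$, and all $0<\epsilon,\delta<1$. The algorithm receives $n,\epsilon,\delta$ and random examples labeled by $f$, and may ask for $f(x)$ at any $x\in\{0,1\}^n$. It runs in time polynomial in $n$, $1/\epsilon$, and $1/\delta$. With probability at least $1-\delta$ it outputs an NPN with at most $k'(n)$ hidden units and error at most $\epsilon$.

Hidden units with a single boolean input can be absorbed into their parents, after which fewer than $n$ hidden units remain. Thus the algorithm of Hancock *et al.* learns any number of hidden units by $n$ hidden units.

## 4. A gap problem for monotone circuits

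We need one published result, an explicit extractor. We state the special case that we use.

LEMMA 2 (Guruswami, Umans, and Vadhan, 2009, Theorem 1.5). *There is a constant $c$ such that for all integers $1\le m\le\nu/2$ there are $R\le\nu^c$ and a map $E:\{0,1\}^\nu\times[R]\to[2^m]$, computable in time polynomial in $\nu$, with the following property. If $X$ is uniform on a set of at least $2^{2m}$ strings and $i$ is independent and uniform on $[R]$, then $E(X,i)$ is within statistical distance $1/4$ of uniform.*

### 4.1. *Searching without negations*

LEMMA 3. *There is a constant $c_1$ with the following property. Given a 3-CNF formula $\varphi$ on $\nu$ variables, without repeated clauses, and a power of two $Q$ with $2\le\nu\le Q\le2^{\nu/2}$, one can construct in time polynomial in $Q$ a monotone circuit $C$ with $Q$ inputs and at most $Q^{c_1}$ gates such that*

- *$w(C)\le\nu^{c+1}$ if $\varphi$ is satisfiable, and*
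- *$w(C)>Q/2$ otherwise.*

**Proof:** Take $E$ from Lemma 2 with $2^m=Q$. We apply $E$ to shorter strings by padding them with zeros. Given $y\in\{0,1\}^Q$, call a string $\pi$ of length at most $\nu$ *alive* if $y_{E(\pi',i)}=1$ for every nonempty prefix $\pi'$ of $\pi$ and every $i\in[R]$. Reading strings as binary integers, call a prime $q$ *separating* if no two alive strings of equal length are congruent modulo $q$.

Suppose $|y|\le Q/2$. Then fewer than $Q^2$ strings of each length are alive. Otherwise $E$ would map $Q^2$ strings into half of its range, contrary to Lemma 2. So there are fewer than $\nu Q^4$ pairs of distinct alive strings of equal length. The difference of each pair has fewer than $\nu$ prime factors. Hence one of the first $\nu^2Q^4$ primes is separating.

For each of these primes $q$ we build a circuit $C_q$ that stores the alive strings in a hash table. A *register* of length $j\ge1$ consists of $2j$ wires indexed by $(l,\alpha)\in[j]\times\{0,1\}$. It *holds* $\pi$ if wire $(l,\alpha)$ is 1 exactly when $\pi_l=\alpha$. It is *blank* if all its wires are 0.

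Let $F$ be a predicate on strings of length $j$, given by a boolean circuit, and let $v$ be a register of that length. Push the negations of the circuit to its inputs, read the literals from the wires of $v$, and conjoin the result with the OR of those wires. This gives a monotone circuit $\langle F\rangle_v$ of comparable size. It outputs $F(\pi)$ if $v$ holds $\pi$, and 0 if $v$ is blank.

Level $j$ of $C_q$, for $1\le j\le\nu$, has $q$ registers of length $j$, named by the residues modulo $q$. Level 0 has one register, which we regard as holding the empty string, so that $\langle F\rangle$ is a constant there. For a register $v$ on level $j<\nu$, a bit $\beta$, and a register $v'$ on level $j+1$, put

$$\mathrm{move}(v,\beta,v')=\langle\pi\beta\equiv v' \bmod q\rangle_v\ \wedge\bigwedge_{i\in[R]}\ \bigvee_{k\in[Q]}\big(\langle E(\pi\beta,i)=k\rangle_v\wedge y_k\big).$$

Here $\pi$ is the argument of each predicate, and $\pi\beta$ is $\pi$ followed by $\beta$. Wire $(l,\alpha)$ of $v'$ is defined as

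$$\bigvee_{v,\beta}\big(\mathrm{move}(v,\beta,v')\wedge\langle(\pi\beta)_l=\alpha\rangle_v\big).$$

The output of $C_q$ is the OR of $\langle\pi\text{ satisfies }\varphi\rangle_v$ over the registers $v$ on level $\nu$. Finally, let

$$C=\Big(\bigwedge_qC_q\Big)\vee(y_1\wedge\dots\wedge y_Q).$$

The size and the construction time are bounded by a fixed polynomial in $Q$.

Let $q$ be separating for $y$. We claim that each register holds the alive string of its length and residue if there is one, and is blank otherwise. Assume this for level $j$. Then $\mathrm{move}(v,\beta,v')=1$ exactly when $v$ holds a string $\pi$ such that $\pi\beta$ is alive and has residue $v'$. At most one pair $(v,\beta)$ does this for a given $v'$, which proves the claim for level $j+1$. Thus $C_q(y)=1$ only if some alive string of length $\nu$ satisfies $\varphi$.

It follows that $w(C)>Q/2$ when $\varphi$ is unsatisfiable. It also follows that $C$ always rejects the all-zero input. Since $C$ accepts the all-one input, its constants can be eliminated.

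Now let $\pi^*$ satisfy $\varphi$. Set to 1 the at most $\nu R$ inputs needed to make $\pi^*$ alive, and consider any $q$, separating or not. By induction and monotonicity, the register with the length and residue of a prefix of $\pi^*$ has a 1 on every wire that is 1 in the encoding of that prefix. (Collisions can only turn on further wires.) So every $C_q$ outputs 1, and $w(C)\le\nu R\le\nu^{c+1}$. ■

### 4.2. *Composition*

The gap in Lemma 3 is nearly linear in the number of inputs, but the circuit has many more gates than inputs. Composition removes this overhead and keeps the stretch small. Let $C^1=C$. Obtain $C^{t}$ by replacing each input of $C$ with its own copy of $C^{t-1}$, numbering the inputs of each copy consecutively.

LEMMA 4. *If $C$ has $Q$ inputs and $s$ gates, then $C^t$ has $Q^t$ inputs, at most $tsQ^t$ gates, depth at most $ts$, and stretch at most $2tsQ^t$. Moreover $w(C^t)=w(C)^t$.*

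**Proof:** For each $i\in[t]$ there are $Q^{t-i}$ copies of $C$ at height $i$, each lying above an interval of $Q^i$ inputs. The $2s$ wires entering the gates of such a copy have the positions of both ends in that interval. Each height therefore contributes at most $2sQ^t$ to the stretch. The other counts are immediate. To satisfy $C^t$ one must satisfy at least $w(C)$ disjoint copies of $C^{t-1}$, and some set of $w(C)$ copies suffices. ■

## 5. From circuits to networks

In this section and the next, $C$ is any monotone circuit with $N$ inputs, $s$ gates, depth $d$, and stretch $\sigma$. Put $B=2^{d+3}$.

Our target will have two variables $a_j,b_j$ for each input $y_j$, and will depend on them only through $a_j\vee b_j$. A network may spend a hidden unit on this OR, or it may connect both variables directly to the root. Direct connections contribute twice when $a_j=b_j=1$, and the other weights must leave room for this. We arrange that they can do so exactly when the pairs that have hidden units form an input accepted by $C$.

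### 5.1. *A system of inequalities*

Replace each wire of $C$ of length $\ell$ by a chain of $(d+3)\ell$ OR gates, each taking both incoming wires from its predecessor. The resulting circuit $C^+$ computes the same function and has $s^+=s+(d+3)\sigma$ gates. Give each node $g$ of $C^+$ a real unknown $\eta_g$, written $\eta_j$ for the input $y_j$, and consider the system

$$\begin{aligned}
\eta_{g'}-\eta_g>0,\quad \eta_{g''}-\eta_g&>0&&\text{for each gate } g=g'\wedge g'',\\
\eta_{g'}+\eta_{g''}-\eta_g&>0&&\text{for each gate } g=g'\vee g'',\\
\eta_{g}&>0&&\text{for the output gate } g.
\end{aligned}\tag{1}$$

LEMMA 5. *(a) If $\eta$ solves (1), and $y_j=1$ whenever $\eta_j>0$, then $C(y)=1$.*

*(b) If $C(y)=1$, then any rational values $\eta_j\ge B^j(y_j-4/B)$, $j\in[N]$, can be extended in polynomial time to a solution of (1).*

**Proof:** For (a), induction shows that every node $g$ with $\eta_g>0$ evaluates to 1 on $y$.

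For (b), first propagate the input values through $C^+$, taking minima at AND gates and sums at OR gates. Call the results $\mu_g$. The chain replacing a wire of length $\ell$ multiplies its value by $B^\ell$. By induction, a node $g$ of $C$ at depth $e$, with boolean value $g(y)$, satisfies

$$\mu_g\ge B^{\mathrm{pos}(g)}\big(g(y)-2^{e+2}/B\big).$$

At the output this is at least $B/2$. Now propagate again, subtracting $2^{-s^+}$ at every gate. All gate inequalities become strict. The loss after $e$ levels of $C^+$ is at most $(2^e-1)2^{-s^+}<1$, so the output stays positive. ■

### 5.2. *Addresses*

We want to impose (1) on the weights of a perceptron by labeling boolean vectors. The difficulty is that we must know the label of every other boolean vector too. We therefore choose vectors with the required affine dependencies whose affine hull contains no further boolean vector.

Introduce formal *main points*: a point $O$, points $P_j,P'_j$ for each $j\in[N]$, and points $G_g,G'_g$ for each gate $g$ of $C^+$. Given real values $\tau(p)$ on these points, set

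$$\eta_j=2\tau(P_j)-\tau(P'_j)-\tau(O),\qquad \eta_g=\tau(G_g)-\tau(G'_g).\tag{2}$$

Each inequality $r$ of (1) then takes the form $\sum_pA_{rp}\tau(p)>0$. The coefficients are integers with $|A_{rp}|\le4$ and $\sum_pA_{rp}=0$.

For each $r$ introduce sixteen *slack points* $r_1^+,\dots,r_8^+,r_1^-,\dots,r_8^-$. Let $I$ be the set of all main and slack points. Let $\mathcal S$ consist of the following subsets of $I$:

1. the sets $\{r_i^+,r_{i'}^-\}$, for every $r$ and all $i,i'\in[8]$;
2. the set of all slack points;
3. for every main point $p$ and $e\in\{0,4\}$, the set
$$S_{p,e}=\{p\}\cup\bigcup_r\Big(\{r^+_{e+i}:1\le i\le A_{rp}\}\cup\{r^-_{e+i}:1\le i\le-A_{rp}\}\Big).$$

Put $H=|\mathcal S|$. The *address* $z^p\in\{0,1\}^{2H}$ of a point $p\in I$ has two *complementary* coordinates for each $S\in\mathcal S$. One indicates $p\in S$ and the other indicates $p\notin S$. Every address has exactly $H$ ones.

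LEMMA 6. *(a) The addresses are distinct, and they are the only boolean vectors in their affine hull.*

*(b) A function $\tau:I\to\mathbb R$ has the form $\tau(p)=T(z^p)$ for some affine function $T$ if and only if, for every $r$,*

$$\sum_{p\text{ main}}A_{rp}\tau(p)=\sum_{i=1}^8\tau(r_i^+)-\sum_{i=1}^8\tau(r_i^-).\tag{3}$$

**Proof:** For $\lambda\in\mathbb R^I$ write $\lambda(S)=\sum_{p\in S}\lambda(p)$. Let $\rho_r\in\mathbb R^I$ equal $A_{rp}$ at each main point $p$, $-1$ at each $r_i^+$, $+1$ at each $r_i^-$, and 0 elsewhere. By construction $\rho_r(I)=0$, and $\rho_r(S)=0$ for all $S\in\mathcal S$. Hence $\rho_r$ is an affine dependency among the addresses.

We claim that if $\lambda(S)\in\{0,1\}$ for all $S\in\mathcal S$, then adding a suitable linear combination of the $\rho_r$ turns $\lambda$ into a vector in $\{0,1\}^I$.

Fix $r$. The sums $\lambda(r_i^+)+\lambda(r_{i'}^-)$ all lie in $\{0,1\}$. So one of the sequences $(\lambda(r_i^+))_i$ and $(\lambda(r_i^-))_i$ is constant, since otherwise these sums would take at least three values. Add the multiple of $\rho_r$ that makes this sequence zero. The other sequence then has entries in $\{0,1\}$. This step changes no $\lambda(S)$, and no entry at the slack points of another inequality.

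After doing this for every $r$, all slack entries are 0 or 1. Because the set of all slack points is in $\mathcal S$, at most one of them is 1. For a main point $p$, the sets $S_{p,0}$ and $S_{p,4}$ share no slack point, so all slack entries vanish in one of them. Thus $\lambda(p)\in\{0,1\}$, which proves the claim.

If $\sum_p\lambda(p)z^p$ is boolean and $\lambda(I)=1$, the claim turns $\lambda$ into a unit vector, so the sum is an address. If $\lambda$ is an affine dependency, then $\lambda(I)=0$ and the claim turns $\lambda$ into zero. So the $\rho_r$ span all affine dependencies, which is (b). Finally, a nonzero combination of the $\rho_r$ has at least sixteen nonzero entries, so no two addresses coincide. ■

### 5.3. *The target function and the sample*

By Gaussian elimination, find affine functions $\Lambda_1,\Lambda_2,\dots$ with integer coefficients whose common zero set is the affine hull of the addresses. Let the integer $K$ bound their absolute values on $\{0,1\}^{2H}$, and put $\Lambda=\sum_i(K+1)^i\Lambda_i$. On a boolean vector, the last nonzero term of this sum outweighs all earlier terms together. By Lemma 6(a), the boolean zeros of $\Lambda$ are therefore exactly the addresses.

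Give each point a *rank*:

| Point | $G_g,\ G'_g,\ r_i^-$ | $O,\ r_i^+$ | $P_j$ | $P'_j$ |
|---|---|---|---|---|
| Rank | $0$ | $1$ | $j$ | $j+1$ |

The function $f$ has $2H$ *address variables* $z$, one further variable $z_0$, and $2N$ *pair variables* $a_j,b_j$. Its value is given by the first rule that applies.

1. If $|z|\ne H$ or $z_0=1$, then $f=1$ exactly when $|z|\ge H$.
2. If $z$ is not an address, then $f=1$ exactly when $\Lambda(z)>0$.
3. If $z=z^p$ and $p$ has rank 0, then $f=1$.
4. If $z=z^p$ and $p$ has rank $k\ge1$, then $f=\bigvee_{k\le j\le N}(a_j\vee b_j)$, where an empty OR is 0.

The number of variables is $n=2H+2N+1$. Thus

$$N\le n=O(N+s+d\sigma).\tag{4}$$

The *base assignment* $x^p$ sets $z=z^p$ and all other variables to 0. The sample $M$ consists of all assignments within Hamming distance 6 of some base assignment, labeled by $f$. Given $C$, we can evaluate $f$ and list $M$ in polynomial time.

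## 6. Counting hidden units

### 6.1. *Networks from accepted inputs*

LEMMA 7. *If $C(y)=1$, then $f$ is computed on all of $\{0,1\}^n$ by an NPN with $|y|$ hidden units, each an OR of two variables feeding the root. This NPN can be constructed from $C$ and $y$ in polynomial time.*

**Proof:** The pair variables will contribute

$$L=\sum_{j:\,y_j=1}B^j(a_j\vee b_j)+\sum_{j:\,y_j=0}B^j(a_j+b_j)$$

to the root. The pairs with index below $j$ contribute less than $3B^{j-1}$ in total. Set

$$\tau(O)=1,\qquad\tau(P_j)=B^j,\qquad\tau(P'_j)=(2-y_j)B^j+3B^{j-1}.$$

Then (2) gives $\eta_j=y_jB^j-3B^{j-1}-1\ge B^j(y_j-4/B)$. Extend these values to a solution of (1) by Lemma 5(b). Set $\tau(G_g)=\min(\eta_g,0)$ and $\tau(G'_g)=\min(-\eta_g,0)$, in agreement with (2).

Each number $\alpha_r=\sum_pA_{rp}\tau(p)$ is now positive. Let $\beta=\min(1,\min_r\alpha_r/8)$, and set $\tau(r_i^+)=\beta$ and $\tau(r_i^-)=\beta-\alpha_r/8$. Equation (3) holds, so Lemma 6(b) gives an affine $T$ with $T(z^p)=\tau(p)$ for all $p$.

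If $p$ has rank 0, then $\tau(p)\le0\le L$. If $p$ has rank $k\ge1$, then $\tau(p)$ is at most $B^k$ and exceeds the largest total contribution of the pairs with index below $k$. In both cases $L\ge\tau(p)$ holds exactly when rule 3 or rule 4 gives the value 1.

Choose $K_1$ greater than $|L-T(z)|$ on all assignments. Then choose $K_2$ greater than $|K_1\Lambda(z)+L-T(z)|$ on all assignments. The root tests whether

$$K_2\,(2|z|-2H+z_0)+K_1\Lambda(z)+L-T(z)\ \ge\ 0.$$

The first term decides the outcome under rule 1 and vanishes otherwise. The second decides it under rule 2 and vanishes on addresses. So the network computes $f$. All the numbers are obtained in polynomial time, $T$ by solving a linear system and $K_1,K_2$ by summing absolute values of coefficients. ■

### 6.2. *Accepted inputs from networks*

A hypothesis need only agree with $f$ on $M$, and may have any architecture. We first show that $M$ leaves little choice. We assume that every variable occurs in the hypothesis, attaching missing ones to the root with weight 0.

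LEMMA 8. *Let $h$ be an NPN consistent with $M$, and let $W$ be the field of one of its units. Then $W-\{z_0\}$ has at most one element, or equals some $\{a_j,b_j\}$, or contains all address and pair variables.*

**Proof:** Suppose $W-\{z_0\}$ has at least two elements. All assignments used below lie in $M$, so Lemma 1 applies with $f$ in place of $h$.

*Case 1: $W$ contains two address variables $u,v$.* Suppose an address variable $\ell$ lies outside $W$. Starting from $x^O$, set $z_0=1$. By flipping at most two address variables other than $u,v,\ell$, make exactly $H-2$ of those other variables equal to 1. The restriction to $\{u,v\}$ is then $u\wedge v$ for $\ell=0$ and $u\vee v$ for $\ell=1$, contrary to Lemma 1. So $W$ contains every address variable.

Suppose next that a pair variable $\ell$ lies outside $W$. Choose address variables $u,v$ that are 1 and 0, respectively, in $x^O$. Restrict to $\{u,v\}$ at $x^O$, once with $\ell=0$ and once with $\ell=1$. Both restrictions are 0 at $(0,0)$ and 1 at $(1,1)$. They differ at $(1,0)$, because $O$ has rank 1. This again contradicts Lemma 1, so $W$ contains all address and pair variables.

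*Case 2: $W$ contains exactly one address variable $u$.* Then it also contains a pair variable $v$. Let $U=\{u,v\}\cup(W\cap\{z_0\})$. The restriction $f_{U,x^O}$ depends on $v$.

Obtain $x'$ from $x^O$ as follows. Set $z_0=1$. Choose two complementary address variables, neither of them $u$, and make both 0. If $u=1$ in $x^O$, also change some further address variable from 0 to 1. Exactly $H-1$ address variables other than $u$ are now 1, and neither value of $u$ gives an address. So $f_{U,x'}$ does not depend on $v$, and it equals $u$ when $z_0=1$.

The two restrictions are non-constant and different. Since $x^O$ and $x'$ agree on $W-U$, Lemma 1 excludes this case.

*Case 3: $W$ contains no address variable.* Suppose it contains $v\in\{a_i,b_i\}$ and $v'\in\{a_j,b_j\}$ with $i<j$. The restriction to $\{v,v'\}$ is $v\vee v'$ at $x^O$ and $v'$ at $x^{P_j}$, contrary to Lemma 1. So $W-\{z_0\}$ is a single pair. ■

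LEMMA 9. *Every NPN consistent with $M$ has at least $w(C)$ hidden units with two or more inputs.*

**Proof:** Let $h$ be consistent with $M$. Put $y_j=1$ if some unit has a field $W$ with $W-\{z_0\}=\{a_j,b_j\}$, and $y_j=0$ otherwise. For each $j$ with $y_j=1$, the lowest such unit is hidden and has at least two inputs. These units are distinct, so it suffices to show that $C(y)=1$.

Fix $z_0=0$, and take the lowest unit whose field contains all address and pair variables. Since $h$ is not constant, it equals the output of this unit or its negation. On a finite domain the negation of a perceptron is again a perceptron on the same inputs.

By Lemma 8, each child of this unit depends either on at most one variable or only on a pair with $y_j=1$. A function of one boolean variable is affine. Hence, for $z_0=0$,

$$h=1\iff\sum_{j=1}^N\psi_j(a_j,b_j)\ge T(z),$$

where $T$ is affine, $\psi_j(0,0)=0$, and $\psi_j$ is linear whenever $y_j=0$.

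Put $\tau(p)=T(z^p)$. The labels of the base assignments show that $\tau(p)\le0$ when $p$ has rank 0, and $\tau(p)>0$ otherwise. By Lemma 6(b), equation (3) holds, and its right side is positive. So the values $\eta$ defined by (2) solve (1).

Suppose $y_j=0$. In $M$, setting either $a_j$ or $b_j$ to 1 in $x^{P_j}$ gives a positive example, while setting both to 1 in $x^{P'_j}$ gives a negative one. Therefore

$$2\tau(P_j)\le\psi_j(1,0)+\psi_j(0,1)=\psi_j(1,1)<\tau(P'_j).$$

Since $\tau(O)>0$, we get $\eta_j<0$. Lemma 5(a) now gives $C(y)=1$. ■

## 7. Main theorem and analysis

By Lemmas 7 and 9, the least number of hidden units needed to compute $f$, or just to fit $M$, is exactly $w(C)$. It remains to choose the parameters.

THEOREM 1. *Fix $0<\gamma<1/2$, and let all inputs and queries be boolean.*

*(a) Given an NPN on $n$ inputs, it is NP-hard to distinguish the case where some equivalent NPN has at most $n^\gamma$ hidden units from the case where every equivalent NPN has more than $n^{1-\gamma}$.*

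*(b) If some algorithm learns $n^\gamma$ hidden units by $n^{1-\gamma}$ hidden units, in the sense of Definition 1, then NP = RP.*

*(c) There is a constant $\kappa$, depending on $\gamma$, such that if some algorithm learns $(\log n)^\kappa$ hidden units by $n^{1-\gamma}$ hidden units, then 3SAT on $\nu$ variables can be solved in randomized time $2^{O(\sqrt\nu)}$.*

*Parts (b) and (c) hold even if the algorithm need only succeed on targets whose hidden units are ORs of two variables feeding the root.*

**Proof:** Fix an integer $t$ with $t-1\ge(1-\gamma)(t+2c_1+1)$. Let $\varphi$ be a 3-CNF formula on $\nu$ variables, with $\nu$ sufficiently large. For (a) and (b), let $Q$ be the least power of two with $Q\ge\nu^{(c+1)/\gamma}$. For (c), let $Q=2^{\lceil\sqrt\nu\rceil}$.

Build $C$ by Lemma 3, and apply the construction of Section 5 to $C^t$, obtaining $f$ and $M$. By Lemma 4 and (4),

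$$Q^t\le n\le Q^{t+2c_1+1}.$$

The whole construction takes time polynomial in $Q$.

If $\varphi$ is unsatisfiable, Lemmas 3, 4, and 9 show that the number of hidden units in any NPN consistent with $M$ exceeds

$$(Q/2)^t\ge Q^{t-1}\ge n^{1-\gamma}.$$

If $\varphi$ is satisfiable, Lemmas 3, 4, and 7 show that $f$ has an NPN of the stated form with at most $\nu^{(c+1)t}$ hidden units. For the first choice of $Q$ this is at most $Q^{\gamma t}\le n^\gamma$. For the second it is at most $(\log n)^\kappa$, where $\kappa=2(c+1)t$.

Whether or not $\varphi$ is satisfiable, $C^t$ accepts the all-one input. Lemma 7 thus constructs an NPN for $f$, and this proves (a).

For (b) and (c) we follow Pitt and Valiant (1988). Run the learner on the uniform distribution over $M$, with $\epsilon=1/(2|M|)$ and $\delta=1/4$, stopping it if it exceeds its time bound. Answer its membership queries from the definition of $f$. Accept if it returns an NPN that is consistent with $M$ and has at most $n^{1-\gamma}$ hidden units.

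An unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $3/4$, because a hypothesis with error at most $\epsilon$ makes no mistake on $M$. The running time is polynomial in $Q$. This is polynomial in $\nu$ for (b), and $2^{O(\sqrt\nu)}$ for (c). ■

The same arithmetic, with the number $Z$ of nodes of $C^t$ in place of $n$, shows that for monotone circuits with $Z$ nodes it is NP-hard to distinguish $w\le Z^\gamma$ from $w>Z^{1-\gamma}$.

If units with a single input are not counted, parts (b) and (c) also hold for learners that may query arbitrary real vectors. Place a unit testing $x\ge1/2$ above every variable $x$ of the target, and answer queries by rounding. Lemma 9 counts only units with at least two inputs, so the lower bound is unchanged.

## 8. Conclusion

Membership queries make it easy to find some nonoverlapping network that fits the data. Unless NP = RP, they do not make it possible to find a small one efficiently. On boolean inputs, the linear bound achieved by Hancock *et al.* cannot be lowered to $n^{1-\gamma}$, even for targets with $n^\gamma$ hidden units. The difficulty remains when an equivalent network is given in full.

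Several cases are left open. Our targets have exponentially large weights at the root, and we do not know what happens when the weights are polynomially bounded. The proof uses inverse polynomial error, so a better size guarantee might be possible for constant $\epsilon$. It also requires the hypothesis to be nonoverlapping. It would be interesting to know whether a nonoverlapping target with $k$ hidden units can be learned efficiently by an *overlapping* network whose number of units is polynomial in $k$ and $\log n$.
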